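# Model averaging for linear models with responses not missing at random: sharp limits under normal selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

With responses missing at random, model averaging is known to be asymptotically optimal, under regularity conditions, when the oracle risk grows faster than $\sqrt n$. We determine how much of this result survives when the regression error may be correlated with the latent error of a probit selection equation. The errors are jointly normal, the selection index is bounded, and the mean vector is bounded but otherwise arbitrary. The candidate models use $O(\sqrt n)$ regressors and include the full model, with an intercept. For every such design we find the minimax excess loss, up to constants, under every bound of at least $\sqrt n$ on the oracle risk. The oracle risk can be attained uniformly if and only if it is of larger order than $n\log\log n/\log n$. When the inverse Mills ratio lies in the span of the regressors, even a bounded loss ratio is impossible below $n(\log\log n/\log n)^2$. The lower bounds apply to all estimators. A single moment-based correction attains them without knowledge of the oracle risk.

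**Keywords** Missing responses · Not missing at random · Model averaging · Asymptotic optimality · Minimax lower bound

## 1 Introduction

A linear regression model is seldom more than an approximation, and model averaging is designed for this situation. Its standard guarantee is asymptotic optimality: the estimated weights perform as well as the best infeasible weights, although every candidate model may be wrong. For complete data, see Hansen (2007), Wan et al. (2010), Liu and Okui (2013) and Zhang (2021). Peng (2025) gives finite sample bounds and a lower bound for all-subset averaging.

When some responses are unobserved, the guarantee depends on why they are unobserved. They are missing at random (MAR) if the response indicator is independent of the response given the covariates, and not missing at random (NMAR) otherwise. Under MAR, Wei et al. (2021) proved asymptotic optimality for an average of inverse probability weighted fits. Their Condition (C5) allows $O(\sqrt n)$ regressors, and their Condition (C6) requires the oracle risk to grow faster than $\sqrt n$. They posed the extension to NMAR as an open problem.

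Their simulations use normal errors and probit selection. Allowing the two underlying normal errors to be correlated adds one parameter and gives the selection model of Heckman (1979). Normal-probit models are identified without an instrument (Miao et al. 2016), but the information can be singular at MAR (Lee and Chesher 1986). Copas and Li (1997) stressed the sensitivity of inference in such models. For a correctly specified parametric mean, Rotnitzky et al. (2000) obtained the rate $n^{-1/6}$ at the singularity, and Song (2026) found the minimax squared risk $n^{-2/3}$ for the slopes. These rates do not cover model averaging, where the mean has an unknown approximation error. Model averaging procedures for NMAR responses have also been proposed, for example by Liang et al. (2025). We know of no accompanying lower bound in terms of the oracle risk.

In this paper we find the minimax excess loss in the normal selection model with an arbitrary bounded mean. For uniform asymptotic optimality, the threshold $\sqrt n$ in (C6) has to be raised to
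$$n\,\frac{\log\log n}{\log n},$$
and this is enough. In particular, no condition requiring the oracle risk to exceed $n^\beta$, with $\beta<1$, can replace (C6).

The failure below the threshold can be severe. Suppose that the probability of response does not vary with the covariates and that the oracle risk is of order $n^\beta$, with $1/2<\beta<1$. Then the best loss ratio that can be guaranteed is of order
$$n^{(1-\beta)/3}(\log\log n/\log n)^{2/3}.$$
The lower bounds hold even when the probit coefficients and the error variance are known, and they use only correlations that tend to zero.

Several of our tools are borrowed. Lower bounds by moment matching and polynomial duality go back to Lepski et al. (1999) and Cai and Low (2011). Wang et al. (2008) used a rough mean to hide features of the error law. Gauss quadrature and the fitting of empirical moments are used for normal mixtures by Wu and Yang (2020). The scale $\log\log n/\log n$ occurs in variance estimation with bounded means (Kotekal 2024). The new steps are the construction of means that conceal the direction of selection, and a matching inequality that recovers the selection effect from moments.

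Section 2 introduces the model and the estimator. Section 3 states the results, and Sect. 4 discusses their scope. All proofs are in the Appendix.

## 2 Model framework and estimation procedure

### 2.1 Model framework

We condition on the covariate rows $\mathrm X_1,\dots,\mathrm X_n$. Let
$$Y_i=\mu_i+e_i,\qquad e_i=\tau U_i+sN_i,\qquad \delta_i=1\{b_i+U_i>0\},\qquad b_i=\mathrm X_i\alpha, \tag{1}$$
where all $U_i$ and $N_i$ are independent standard normal variables. We observe $(\delta_i,\delta_iY_i)$. The error variance is $\sigma^2=\tau^2+s^2$, and the selection probability given the covariates is $\pi_i=\Phi(b_i)$. MAR holds exactly when $\tau=0$. As in Wei et al. (2021), no smoothness or exclusion restriction is placed on $\mu=(\mu_1,\dots,\mu_n)^\top$.

There are $M_n$ candidate linear models, with projection matrices $\mathbf P_{(m)}$. For $\omega$ in the unit simplex $\mathscr H_n$, put $\mathbf P(\omega)=\sum_m\omega_m\mathbf P_{(m)}$. Let $\mathbf P_u$ be the projection on the span of all their regressors, let $k_u$ be its rank, and put $\mathbf Q=\mathbf I_n-\mathbf P_u$. Our benchmark is
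$$\xi_n(\mu)=\min_{\omega\in\mathscr H_n}\|\mu-\mathbf P(\omega)\mu\|^2 . \tag{2}$$
The oracle risk with complete data, $\min_\omega E\|\mu-\mathbf P(\omega)Y\|^2$, lies between $\xi_n(\mu)$ and $\xi_n(\mu)+\sigma^2k_u$. Under MAR, the oracle risk $\xi_\pi$ of Wei et al. (2021) is likewise $\xi_n(\mu)+O(k_u)$. The three quantities are asymptotically equivalent under their (C5) and (C6), and we call $\xi_n(\mu)$ the oracle risk.

Let $\lambda(b)=\phi(b)/\Phi(b)$ be the inverse Mills ratio, and let $\lambda$ also denote the vector with entries $\lambda_i=\lambda(b_i)$. Write $T_b$ for a variable distributed as $U-\lambda(b)$ given $U>-b$, where $U$ is standard normal. It has mean zero. Given $\delta_i=1$,
$$Y_i\overset d=\eta_i+\tau T_{b_i}+sN_i,\qquad \eta_i=\mu_i+\tau\lambda_i . \tag{3}$$
Hence the weighted response $Z_{\pi,i}=\delta_iY_i/\pi_i$ has bias $\tau\lambda_i$, and the main task is to estimate $\tau$.

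### 2.2 Estimation procedure

We assume known bounds $|b_i|\le B$, $|\mu_i|\le C_\mu$ and $\sigma\le C_\sigma$. Then $|\eta_i|\le a$, where $a=C_\mu+C_\sigma\lambda(-B)$. Let $\hat\alpha$ maximize the probit likelihood subject to $\max_i|\mathrm X_i\alpha|\le B$. Let $\hat b$, $\hat\pi$, $\hat\lambda$ and $Z_{\hat\pi}$ be the resulting plug-in quantities.

First we fit the mean of the respondents on half of the sample. Draw independent Bernoulli$(1/2)$ variables $\chi_i$ and put $Z_i^*=2\chi_iZ_{\hat\pi,i}$. Let $g^0$ be the Euclidean projection of $Z^*$ on
$$\mathcal K=\{f+t\hat\lambda:\ \mathbf Qf=0,\ |t|\le C_\sigma\}.$$
Obtain $g$ by truncating the entries of $g^0$ to $[-a,a]$.

Next we fit the residual moments on the other half. Let $S=\{i:\chi_i=0,\delta_i=1\}$. Call a triple $(\tau',s',v')$ *admissible* if $s'\ge0$, $\tau'^2+s'^2\le C_\sigma^2$ and $v'\in[-2a,2a]^S$. Define
$$\hat A_j=\frac1{|S|}\sum_{i\in S}(Y_i-g_i)^j,\qquad A_j(\tau',s',v')=\frac1{|S|}\sum_{i\in S}E(v_i'+\tau'T_{\hat b_i}+s'N)^j .$$
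In the last expectation $\hat b_i$ is held fixed and $N$ is an independent standard normal variable. With $J=\lceil\log n\rceil$, let
$$G(\tau',s',v')=\frac{\|v'\|^2}{|S|}+\frac{\|\mathbf Q(g-\tau'\hat\lambda)\|^2}{n}+\sqrt n\sum_{j=1}^{J}j^{-2j}\{\hat A_j-A_j(\tau',s',v')\}^2. \tag{4}$$
Let $\hat\tau$ be the first coordinate of a measurably chosen admissible minimizer of $G$, with $\hat\tau=0$ if $S$ is empty. The criterion explains the residual moments with as little approximation error as possible.

Finally, put $\hat Z=Z_{\hat\pi}-\hat\tau\hat\lambda$ and $\hat\mu(\omega)=\mathbf P(\omega)\hat Z$, and choose
$$\hat\omega\in\arg\min_{\omega\in\mathscr H_n}\bigl\{\|\hat Z-\hat\mu(\omega)\|^2+\mathrm{pen}(\omega)\bigr\}. \tag{5}$$
The penalty may be any continuous, possibly random, function with values in $[0,C_p\sqrt n]$. When $k_u=O(\sqrt n)$, a Mallows penalty with a bounded variance estimate is an example.

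## 3 Theoretical properties

Define
$$r(x)=\frac{\log(x+16)}{\log\log(x+16)},\qquad \iota_n=\frac{\|\mathbf Q\lambda\|}{\|\lambda\|}\in[0,1].$$
The number $\iota_n$ measures how well the selection bias is separated from the regressors. For $\xi\ge\sqrt n$, let
$$\psi_n(\xi)=\xi+n^{1/3}\Bigl\{\frac{\xi}{r(\xi^2/n)}\Bigr\}^{2/3},\qquad
\Delta_n(\xi)=\min\Bigl\{\frac n{r(n)},\ \frac{\xi}{\iota_n^2},\ \psi_n(\xi)\Bigr\}, \tag{6}$$
with $\xi/0=\infty$. We use the following conditions.

(A1) The selection equation uses at most $p$ specified covariates, and $\max_i|b_i|\le B$.

(A2) The parameter $\theta=(\mu,\tau,s)$ ranges over the set $\Theta$ defined by $\max_i|\mu_i|\le C_\mu$, $s\ge0$ and $\sigma\le C_\sigma$.

(A3) $k_u\le C_k\sqrt n$.

(A4) The model with projection $\mathbf P_u$ is a candidate and contains an intercept.

All constants below, and the meaning of "large $n$", depend only on the positive constants $p,B,C_\mu,C_\sigma,C_k,C_p$, and in Theorem 1 on $D$. The first theorem is the lower bound.

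**Theorem 1** *Suppose that (A1)–(A4) hold, and fix $D\ge1$. There is $c>0$ such that the following holds for large $n$ and every $\xi\in[\sqrt n,\,Dn/r(n)]$. For every estimator $\tilde\mu$, which may be randomized and may depend on $\alpha$, there is $\theta\in\Theta$ with $\sigma=C_\sigma$ and $\xi/16\le\xi_n(\mu)\le\xi$ such that*
$$P_\theta\bigl\{\|\tilde\mu-\mu\|^2\ge\xi_n(\mu)+c\,\Delta_n(\xi)\bigr\}\ge\tfrac13 . \tag{7}$$

The second theorem shows that the correction in Sect. 2.2 attains this rate. Put $\zeta=\mathbf P_u(\hat Z-\mu)$.

**Theorem 2** *Suppose that (A1)–(A3) hold. For large $n$, every $\theta\in\Theta$ and every $\xi\ge\max\{\xi_n(\mu),\sqrt n\}$,*
$$nE(\hat\tau-\tau)^2+E\|\zeta\|^2\le C\Delta_n(\xi). \tag{8}$$
*Moreover,*
$$\|\mathbf P_u\hat Z-\mu\|^2\le\xi_n(\mu)+\|\zeta\|^2,\qquad
\|\hat\mu(\hat\omega)-\mu\|\le\xi_n(\mu)^{1/2}+2\|\zeta\|+Cn^{1/4}. \tag{9}$$

Together, the theorems determine the minimax excess loss and two thresholds.

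**Corollary 1** *Under (A1)–(A4), for large $n$ and uniformly in $\xi\ge\sqrt n$,*
$$\inf_{\tilde\mu}\ \sup_{\theta\in\Theta:\ \xi_n(\mu)\le\xi}E\bigl\{\|\tilde\mu-\mu\|^2-\xi_n(\mu)\bigr\}_+\asymp\Delta_n(\xi).$$

**Corollary 2** *Suppose that (A1)–(A4) hold. Let $a_n\ge\sqrt n$, and consider the loss ratio $\|\tilde\mu-\mu\|^2/\xi_n(\mu)$ uniformly over $\{\theta\in\Theta:\xi_n(\mu)\ge a_n\}$.*

*(a) Some estimator has loss ratio at most $1+o_p(1)$ if and only if $a_nr(n)/n\to\infty$.*

*(b) Some estimator has loss ratio $O_p(1)$ if and only if $\liminf_n\{\iota_n^2+a_nr(n)^2/n\}>0$.*

*In both parts $\hat\mu(\hat\omega)$ is such an estimator whenever one exists. Under the condition in (a), it also satisfies, uniformly,*
$$\frac{\|\hat\mu(\hat\omega)-\mu\|^2}{\inf_{\omega\in\mathscr H_n}\|\hat\mu(\omega)-\mu\|^2}\xrightarrow{p}1. \tag{10}$$

**Remark 1** Conditions (A1)–(A3) are the counterparts in model (1) of (C1), (C2) and (C5) in Wei et al. (2021). No condition on the leverages or on $M_n$ is needed. Condition (A4) is used only for the lower bounds. It holds for nested lists and for all-subset lists with an intercept.

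**Remark 2** We have $\iota_n=0$ if $\pi_i$ is constant, or if it depends only on a factor whose dummy variables are among the regressors. The results then read as follows.

| Oracle risk $\xi$ | Order of $\Delta_n(\xi)$ | Best guaranteed loss ratio |
|---|---|---|
| $\xi\asymp\sqrt n$ | $n^{2/3}$ | of order $n^{1/6}$ |
| $\sqrt n\ll\xi\ll n/r(n)^2$ | $n^{1/3}\{\xi/r(\xi^2/n)\}^{2/3}$ | tends to infinity |
| $n/r(n)^2\lesssim\xi\lesssim n/r(n)$ | $\xi$ | bounded, but at least $1+c$ |
| $\xi\gg n/r(n)$ | $n/r(n)$ | at most $1+o(1)$ |

The first row corresponds to the parametric rate $n^{-1/6}$ for $\tau$. Thus Condition (C6), $n\xi^{-2}\to0$, marks exactly where approximation error starts to make the problem harder than the parametric one.

**Remark 3** The threshold in Corollary 2(a) does not involve $\iota_n$. A selection covariate that is left out of all candidate models can make $\iota_n$ large, and so keep the loss ratio bounded. It cannot restore asymptotic optimality, because the true mean may still depend on that covariate.

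**Remark 4** For a lower bound, the benchmark must not depend on the procedure. The ratio in (10) equals one for any procedure whose candidate fits coincide, however biased they are. This is why Theorem 1 uses (2).

## 4 Discussion

Adding one unknown correlation to the normal-probit model raises the oracle risk required for uniform asymptotic optimality to $n\log\log n/\log n$. Our lower bounds extend to every larger NMAR model that contains (1) under (A1)–(A4). To obtain a polynomial threshold one must assume more, such as an exclusion restriction or a smoothness condition on the true mean.

The lower bounds are minimax statements, and their least favourable parameters vary with $n$. They do not exclude optimality at a fixed distribution. The upper bounds rely on normality and on known bounds for the parameters. Criterion (4) is not convex. It serves here to show that the lower bounds are sharp, and we make no claim about its computational or finite sample performance. The corresponding rates for other selection links remain to be found.

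## Appendix

The letters $c$ and $C$ denote positive constants whose values may change from line to line, and $n$ is large throughout.

Let $\mathcal C_d$ be the Chebyshev polynomial of degree $d$. The absolute values of its coefficients sum to at most $3^d$, and $|\mathcal C_d''|\le Cd^2$ on $[-3/4,3/4]$. For odd $d$, we have $|\mathcal C_d(y)|\le\min(1,d|y|)$ on $[-1,1]$ and $|\mathcal C_d'(0)|=d$.

If $f$ is a polynomial of degree at most $d$ and $\|f\|_\infty$ is its maximum modulus on $[-1,1]$, the inequalities of Bernstein and V. A. Markov (see Rivlin 1990) give
$$|f'(y)|\le d(1-y^2)^{-1/2}\|f\|_\infty\quad(|y|<1),\qquad |f^{(j)}(0)|\le d^j\|f\|_\infty . \tag{11}$$

The function $r$ is increasing. For $x\ge1$ it satisfies $r(x^2)\le2r(x)$ and $r(x)\log r(x)\ge\frac12\log(x+16)$. Also $xr'(x)/r(x)\le1/\log16<1/2$. It follows that $\psi_n(x)$ is increasing and $\psi_n(x)/x$ is decreasing, so
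$$\psi_n(x)\le(1+x/\xi)\psi_n(\xi),\qquad x,\xi\ge\sqrt n. \tag{12}$$

We begin with three lemmas.

**Lemma 1** *The following hold uniformly in $|b|,|b'|\le B$.*

*(a) $ET_b^2\le1$, $ET_b^3\ge c$, and $E|T_b|^j\le(C\sqrt j)^j$ for $j\ge1$.*

*(b) $|\log Ee^{yT_b}-y_+^2/2|\le C(1+|y|)$ for real $y$.*

*(c) There is a coupling with $|T_b-T_{b'}|\le2|b-b'|$.*

*(d) For every $d\ge2$, some variable $\tilde T_b$ with $|\tilde T_b|\le C\sqrt d$ has the same first $d$ moments as $T_b$.*

*Proof of Lemma 1* Put $U_b=T_b+\lambda(b)$. Then
$$Ee^{yU_b}=e^{y^2/2}\Phi(b+y)/\Phi(b),$$
so $ET_b^2=1+\lambda'(b)$ and $ET_b^3=\lambda''(b)$. Sampford (1953) proved that $-1<\lambda'<0$ and $\lambda''>0$ everywhere. The density of $U_b$ is at most $\phi/\Phi(-B)$. These facts give (a).

For $y\ge0$, (b) follows from the displayed formula. For $y<0$, use $e^{y\lambda(b)}\le Ee^{yU_b}\le e^{B|y|}$.

For (c), define $U_b$ by $\Phi(-U_b)=\mathsf u\,\Phi(b)$, with $\mathsf u$ uniform on $(0,1)$. Then $|\partial U_b/\partial b|=\lambda(b)/\lambda(-U_b)\le1$, and also $|\lambda'|\le1$.

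For (d), let $f_j$ be the orthonormal polynomials of the law of $U_b$. The $d$-point Gauss quadrature is a probability measure that matches $2d-1$ moments. Its nodes are the eigenvalues of the tridiagonal matrix with entries $E\{U_bf_j(U_b)f_l(U_b)\}$, $0\le j,l<d$ (Golub and Welsch 1969). Integration by parts gives
$$E\{(U_b+b)U_bf_j^2\}=E\{f_j^2+2(U_b+b)f_jf_j'\}=2j+1.$$
Hence $\{E(U_b^2f_j^2)\}^{1/2}\le B+\sqrt{2j+1}$. Every entry of the matrix is therefore at most $B+\sqrt{2d}$ in modulus, and every eigenvalue is at most three times this. Subtracting $\lambda(b)$ proves (d). □

The next lemma shows that a perturbation of the mean with second moment of order $t^3d$ conceals the sign of $\tau=\pm t$ from the first $d$ moments.

**Lemma 2** *There is $c_0\in(0,1)$ with the following property. Let $|b|\le B$, let $d\ge3$ be odd, and let $0<td\le c_0$. There are variables $V^+$ and $V^-$, independent of $T_b$, such that*
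$$|V^\pm|\le3C_\mu/4,\qquad P(V^\pm=0)\ge\tfrac12,\qquad E(V^\pm)^2\le Ct^3d,$$
*and $V^++tT_b$ and $V^--tT_b$ have the same first $d$ moments.*

*Proof of Lemma 2* We first show that a polynomial $f$ of degree at most $d$, with $|f(y)|\le y^2+d^{-2}$ on $[-1,1]$, satisfies
$$|f^{(j)}(0)|\le Cj^2d^{j-2},\qquad j\ge2. \tag{13}$$
The polynomial $K(y)=\mathcal C_d(y)/(dy)$ is even, $K(0)^2=1$, and $|fK^2|\le2d^{-2}$ on $[-1,1]$. By (11), $|f'(0)|=|(fK^2)'(0)|\le6/d$. Hence
$$f_1(y)=\{f(y)-f(0)-f'(0)y\}/y^2$$
is at most $57$ in modulus for $1/(4d)\le|y|\le1$. On the remaining interval, (11) gives $|f_1'|\le2d\|f_1\|_\infty$. Thus $\|f_1\|_\infty\le57+\|f_1\|_\infty/2$. Since $f^{(j)}(0)=j(j-1)f_1^{(j-2)}(0)$, (13) follows from (11).

Let $F(z)=Ee^{zT_b}$. By Lemma 1(a), $|F-1|\le1/2$ on a complex disc about zero whose radius does not depend on $b$. Since $F'(0)=0$,
$$\frac1{F(-z)}-\frac1{F(z)}=\sum_{j\ge3}\beta_jz^j,\qquad|\beta_j|\le C^j.$$
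On polynomials of degree at most $d$, define $\Lambda f=\sum_{j=3}^d\beta_jt^jf^{(j)}(0)$. Put $h=C_\mu/2$. If $|f(y)|\le y^2+h^2/d^2$ on $[-h,h]$, then (13), after rescaling, gives
$$|\Lambda f|\le C\sum_{j\ge3}j^2(Ct)^j(d/h)^{j-2}\le Ct^3d$$
for small $c_0$. By the Hahn–Banach and Riesz theorems, $\Lambda$ is represented by a signed measure $\nu=\nu_+-\nu_-$ on $[-h,h]$ with
$$\int(y^2+h^2/d^2)\,|\nu|(\mathrm dy)\le Ct^3d. \tag{14}$$
Since $\Lambda1=0$, the measures $\nu_\pm$ have a common mass $\varrho$. By (14), $\varrho\le C(td)^3\le1$.

With $\tilde T_b$ from Lemma 1(d), and $\mathsf e_0$ the unit mass at zero, define the laws
$$\mathcal L(V^+)=\frac{\mathsf e_0+\nu_-*\mathcal L(-t\tilde T_b)}{1+\varrho},\qquad
\mathcal L(V^-)=\frac{\mathsf e_0+\nu_+*\mathcal L(t\tilde T_b)}{1+\varrho}.$$
For small $c_0$ we have $t|\tilde T_b|\le C_\mu/4$ and $t\le h/d$. The three stated bounds then follow, the last one from (14).

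Modulo $z^{d+1}$, the difference between the moment generating functions of $V^++tT_b$ and $V^--tT_b$, multiplied by $1+\varrho$, is
$$F(tz)-F(-tz)-F(tz)F(-tz)\int e^{zy}\nu(\mathrm dy).$$
This vanishes modulo $z^{d+1}$, because the integral agrees with $1/F(-tz)-1/F(tz)$ to that order. □

The third lemma gives the converse inequality. It is deterministic.

**Lemma 3** *Fix a nonempty set $S$ and numbers $\hat b_i\in[-B,B]$. Let $x\ge\sqrt n$ and $\gamma=x^{1/2}n^{-3/4}$. Suppose that two admissible triples $(\tau,s,v)$ and $(\tau',s',v')$ satisfy*
$$\frac{\max(\|v\|^2,\|v'\|^2)}{|S|}\le \frac xn,\qquad |A_j(\tau,s,v)-A_j(\tau',s',v')|\le2j^j\gamma\quad(1\le j\le J).$$
*Then $n(\tau-\tau')^2\le C\psi_n(x)$. If $x\le n^{5/4}$, then also $(\tau-\tau')^2\le C/r(n)$.*

*Proof of Lemma 3* Assume that $s\le s'$, and put $\varsigma=(s'^2-s^2)^{1/2}$. With $i$ uniform on $S$, let
$$W=v_i+\tau T_{\hat b_i},\qquad W'=v_i'+\tau'T_{\hat b_i}+\varsigma N',$$
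where $N'$ is an independent standard normal variable. The two sequences $A_j$ are the moments of $W+sN$ and $W'+sN$. With $A_0=1$, we have the identity
$$EW^j=\sum_{l=0}^j\binom jlA_{j-l}(\tau,s,v)\,E(\sqrt{-1}\,sN)^l.$$
Together with its analogue for $W'$, it gives
$$|EW^j-EW'^j|\le(Cj)^j\gamma,\qquad j\le J. \tag{15}$$

*First bound.* Put $\epsilon^2=x/n$ and $u=x/\sqrt n\ge1$, so that $\gamma=\epsilon^2u^{-1/2}$. Let $t=\max(|\tau|,|\tau'|)$. We may assume that $\epsilon\le t$ and that $\epsilon$ is below a small constant, since otherwise $|\tau-\tau'|\le C\epsilon$. By (15) with $j=2$,
$$\varsigma^2\le\epsilon^2+t^2+C\gamma\le Ct^2.$$

For odd $d$, define the polynomial $q$ of degree $d+2$ by
$$q(0)=q'(0)=0,\qquad q''(y)=\pm\frac{4a}d\,\mathcal C_d\Bigl(\frac y{4a}\Bigr),$$
with the sign chosen so that $q'''(0)=1$. On $[-3a,3a]$,
$$|q(y)|\le \frac{Cy^2}d,\quad |q''(y)|\le|y|,\quad |q'''(y)-1|\le C(d-1)|y|,\quad |q^{(4)}(y)|\le C(d-1). \tag{16}$$
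The coefficients of $q$, and those of $q^{(4)}$, have absolute sum at most $C^d$.

Given $i$, the variable $R=W-v_i$ is centered, has third moment $\tau^3ET_{\hat b_i}^3$, and satisfies $E|R|^j\le(Ct\sqrt j)^j$. Expand $q(v_i+R)$ to third order about $v_i$. For $d=1$ there is no remainder. For $d>1$, split according to whether $|R|\le a$. The expected remainder is then at most
$$Cdt^4+C^dE|R|^{d+4}\le Cdt^4+Ct^4(Ct\sqrt d)^d,$$
which is at most $Cdt^4$ if $t^2d$ is below a small constant.

Let $\kappa\ge c$ be the average of $ET_{\hat b_i}^3$ over $S$. Averaging the expansion over $i$, and using (16) and $\epsilon\le t$, gives
$$|Eq(W)-\kappa\tau^3/6|\le C\{\epsilon^2/d+\epsilon t^2+(d-1)t^4\}. \tag{17}$$
The same bound holds for $W'$ and $\tau'$, because $\varsigma\le Ct$ and the normal term does not change the third moment. Also, by (15), there is a constant $C_0\ge1$ such that
$$|Eq(W)-Eq(W')|\le(C_0d)^{3d}\gamma,\qquad d+2\le J. \tag{18}$$

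Let $d_0$ be the largest odd $d$ with $d(C_0d)^{3d}\le u^{1/2}$, and let $d_0=1$ if there is none. Then $d_0\ge c\,r(u)$. Since $u\le\sqrt n$, we also have $d_0+2\le J$. For odd $d\le d_0$, the right side of (18) is at most $C\epsilon^2/d$.

Now take $d$ to be the largest odd integer not exceeding $\max\{1,\min(d_0,\epsilon/t^2)\}$. Either $d=1$ or $t^2d\le\epsilon$, so (17) applies. Moreover, $(d-1)t^4\le\epsilon t^2$ and $\epsilon^2/d\le3\epsilon^2/d_0+3\epsilon t^2$. Therefore
$$\tfrac34t^2|\tau-\tau'|\le|\tau^3-\tau'^3|\le C(\epsilon^2/d_0+\epsilon t^2).$$
Combining this with $|\tau-\tau'|\le2t$ yields $|\tau-\tau'|\le C\{\epsilon+(\epsilon^2/d_0)^{1/3}\}$. Since $d_0\ge c\,r(x^2/n)$, the first bound follows.

*Second bound.* Here $\gamma\le n^{-1/8}$. Take $d=\lfloor c\,r(n)\rfloor$, with $c$ so small that the right side of (15) is at most $(2e)^{-d}$ for all $j\le d$. Redefine $t=\max(|\tau|,|\tau'|,\varsigma)$. We may assume that $t\ge d^{-1/2}$. Then $E|W|^j$ and $E|W'|^j$ are at most $(Ct\sqrt j)^j$ for $j>d$.

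Put $z_0=c_1\sqrt d/t$, so that $1\le z_0\le c_1d$. For small $c_1\le1$ and $z=\pm z_0$, the terms of order above $d$ in each of the series for $Ee^{zW}$ and $Ee^{zW'}$ have absolute sum at most
$$\sum_{j>d}(eCc_1)^j\le2^{-d}.$$
The sums of the terms of order at most $d$ differ by at most $e^{z_0}(2e)^{-d}\le2^{-d}$. Hence $|Ee^{zW}-Ee^{zW'}|\le3\cdot2^{-d}$.

By Jensen's inequality, both expectations are at least $e^{-2az_0}\ge e^{-d/2}$ if $c_1$ is small. Their ratio therefore lies in $[1/2,2]$. Write $\tau_+$ and $\tau_-$ for the positive and negative parts of $\tau$. Taking logarithms and applying Lemma 1(b) at $z=\pm z_0$ gives
$$|\tau_\pm^2-(\tau'_\pm)^2-\varsigma^2|\le C/z_0\le Ct/\sqrt d. \tag{19}$$
One of $\tau_+$ and $\tau_-$ is zero, so $\varsigma^2\le Ct/\sqrt d$. If $t=\varsigma$, this gives $t\le C/\sqrt d$. Otherwise, subtracting the two relations in (19) gives
$$\tfrac12t|\tau-\tau'|\le\bigl|\tau|\tau|-\tau'|\tau'|\bigr|\le Ct/\sqrt d .$$
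In either case $(\tau-\tau')^2\le C/d$. □

**Proof of Theorem 1** By (A4), $\xi_n(\mu)=\|\mathbf Q\mu\|^2$. Put $\epsilon^2=\xi/n$, which tends to zero uniformly in the stated range. We describe a pair of priors and then make two choices of their ingredients.

*Step 1: the priors.* Let $t>0$ tend to zero, and put $s^2=C_\sigma^2-t^2$. Under the prior with sign $\pm$, set
$$\tau=\pm t,\qquad \mu_i=\mp t\lambda_i+H_i,\qquad H_i=V_i^\pm+w_i.$$
All $V_i^\pm$ and $w_i$ are independent, and $w_i$ is uniform on $\{-\epsilon/2,\epsilon/2\}$. We shall ensure that
$$|V_i^\pm|\le3C_\mu/4,\qquad E(V_i^\pm)^2\le c_*\epsilon^2,\qquad t^2\iota_n^2\le c_*\epsilon^2, \tag{20}$$
where $c_*\le1/2$ is a small constant. Both priors are then supported on $\Theta$ and have $\sigma=C_\sigma$. Let $\mathbb P_\pm$ be the joint laws of the parameter and the data.

We have $\|w\|=\sqrt\xi/2$ and $E\|\mathbf P_uw\|^2=k_u\epsilon^2/4=o(\xi)$. For small $c_*$, Markov's inequality shows that the event
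$$\mathcal G=\{\|V^\pm\|+t\|\mathbf Q\lambda\|+\|\mathbf P_uw\|\le\sqrt\xi/4\}$$
has probability at least $0.95$. On $\mathcal G$, we have $\xi/16\le\xi_n(\mu)\le\xi$ and $\|H\|\le\sqrt\xi$.

The indicators $\delta_i$ have the same law under both priors. By (3), given $\delta_i=1$, the response is distributed as $w_i+W_i^\pm+sN$, where $W_i^\pm=V_i^\pm\pm tT_{b_i}$. Let $f_i^\pm$ be the density of $W_i^\pm+sN$, and let $\phi_s$ be the density of $sN$. For a centered variable $W$ independent of $N$, Jensen's inequality shows that
$$\text{the density of }W+sN\text{ is at least }\phi_s\exp\{-EW^2/(2s^2)\}. \tag{21}$$
In both constructions, either $W_i^+$ is centered or $P(V_i^+=0)\ge1/2$. So (21) gives $f_i^+\ge c\phi_s$.

Suppose that $W_i^+$ and $W_i^-$ share their first $d$ moments. Expanding the identity
$$\int\frac{\phi_s(y-v)\phi_s(y-v')}{\phi_s(y)}\,\mathrm dy=e^{vv'/s^2}$$
in powers of $vv'$ gives
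$$h_i^2:=\int\Bigl(\sqrt{f_i^+}-\sqrt{f_i^-}\Bigr)^2\le C\int\frac{(f_i^+-f_i^-)^2}{\phi_s}\le C\sum_{j>d}\frac{(E|W_i^+|^j+E|W_i^-|^j)^2}{j!\,s^{2j}}. \tag{22}$$
The expansion is justified by the convergence of the last series, which is checked below.

Adding $w_i$ and attaching $\delta_i$ cannot increase the Hellinger distance, and the units are independent. Thus, if $\sum_ih_i^2\le0.01$, the two laws of the data are within $0.1$ in total variation. The events $\mathcal A_\pm=\{\pm\lambda^\top\tilde\mu\ge0\}$ cover the sample space. Hence, for at least one sign,
$$\mathbb P_\pm(\mathcal A_\pm\cap\mathcal G)\ge0.45-0.05=0.4. \tag{23}$$

*Step 2: excess loss of order $\xi$.* Take
$$d=\lceil3r(n)\rceil,\qquad t^2=c_2\epsilon^2,\qquad V_i^\pm=\mp t\tilde T_{b_i},$$
with $\tilde T_{b_i}$ from Lemma 1(d). Since $t^2d\le4c_2D$, (20) holds for small $c_2$.

The first $d$ moments of $W_i^\pm=\pm t(T_{b_i}-\tilde T_{b_i})$ equal those of $t$ times the difference of two independent copies of $T_{b_i}$. They therefore agree. For $j>d$, we have $E|W_i^\pm|^j\le(Ct\sqrt j)^j$. By (22),
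$$h_i^2\le C\sum_{j>d}(Ct)^{2j}\le C\{C/r(n)\}^d\le n^{-2}.$$
Fix a sign for which (23) holds.

We next show that the data say little about $H$. Each $H_i$ is centered, with $|H_i|\le C_\mu$ and $EH_i^2\le\epsilon^2$. Let $f(y)=E(H_i\mid H_i+sN=y)$. A change of measure and the Cauchy–Schwarz inequality give
$$\begin{aligned}
Ef(H_i+sN)^2&=E\{H_if(H_i+sN)\}=E\bigl[f(sN)H_i\{e^{H_iN/s-H_i^2/(2s^2)}-1\}\bigr]\\
&\le\{Ef(sN)^2\}^{1/2}\,E\{|H_i|(e^{H_i^2/s^2}-1)^{1/2}\}\le C\epsilon^2\{Ef(sN)^2\}^{1/2}.
\end{aligned}$$
By (21), $Ef(sN)^2\le CEf(H_i+sN)^2$. Hence $Ef(H_i+sN)^2\le C\epsilon^4$.

The $i$th observation is a function of $H_i+sN_i$ and the independent variable $U_i$. So the posterior mean of $H_i$ also has second moment at most $C\epsilon^4$. Given the data, the $H_i$ are independent. With $\mathsf n=\tilde\mu/\|\tilde\mu\|$, taken to be zero if $\tilde\mu=0$, it follows that
$$E(\mathsf n^\top H)^2\le C_\mu^2+Cn\epsilon^4=o(\xi). \tag{24}$$

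Let a bar denote the average of the entries of a vector. Because the full model has an intercept, $\xi_n(\mu)\le\|\mu\|^2-n\bar\mu^2$. On $\mathcal A_\pm$ we have $\tilde\mu^\top\mu\le\tilde\mu^\top H$, and therefore
$$\begin{aligned}
\|\tilde\mu-\mu\|^2-\xi_n(\mu)&\ge\|\tilde\mu\|^2-2\tilde\mu^\top H+n\bar\mu^2\\
&\ge-(\mathsf n^\top H)^2+\tfrac12nt^2\lambda(B)^2-n\bar H^2 .
\end{aligned}$$
Here $E(n\bar H^2)\le\epsilon^2$ and $nt^2=c_2\xi$. By (23) and (24), with probability at least $1/3$ the event $\mathcal G$ occurs and the excess loss is at least $c\xi$.

*Step 3: excess loss of larger order.* Put
$$\rho=r(\xi^2/n),\qquad \Gamma=\min\{\xi/\iota_n^2,\ n^{1/3}(\xi/\rho)^{2/3}\}.$$
Then $\Delta_n(\xi)\le\xi+\Gamma$. If $\Gamma\le K\xi$, for a constant $K\ge1$ chosen below, Step 2 gives excess loss at least $c\Delta_n(\xi)$. So assume that $\Gamma>K\xi$. Then $\xi\le n/\rho^2$, and hence $\Gamma\le n/\rho^2$.

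Let $d$ be an odd integer in $[C_3\rho,C_3\rho+2]$, and put $t^2=c_3\Gamma/n$. We choose first $C_3$ large, then $c_3$ small, and finally $K$ large. We have
$$td\le2C_3c_3^{1/2},\qquad t^3d\le2C_3c_3^{3/2}\epsilon^2,\qquad t^2\iota_n^2\le c_3\epsilon^2.$$
For small $c_3$, Lemma 2 provides variables $V_i^\pm$ that satisfy (20) and for which the first $d$ moments of $W_i^\pm$ agree.

For $j\ge2$, we have $E|W_i^\pm|^j\le C^j\epsilon^2+(Ct\sqrt j)^j$. Since $t\le1/d$ and $t^3\le\epsilon^2$, (22) gives, for $d$ above a constant,
$$\sum_ih_i^2\le Cn\epsilon^4\sum_{j>d}\Bigl(\frac{C^j}{j!}+C^jd^{6-2j}\Bigr)\le\frac{\xi^2}n\Bigl(\frac Cd\Bigr)^d .$$
The constant $C$ here does not depend on $C_3$ or $c_3$. For $C_3\ge\max(C,6)$,
$$(C/d)^d\le\rho^{-6\rho}\le(\xi^2/n+16)^{-3}.$$
Thus $\sum_ih_i^2\le0.01$, and (23) holds for one of the signs.

On $\mathcal A_\pm\cap\mathcal G$,
$$\|\tilde\mu-\mu\|\ge\|\tilde\mu\pm t\lambda\|-\|H\|\ge t\|\lambda\|-\sqrt\xi\ge\lambda(B)\sqrt{c_3\Gamma}-\sqrt\xi .$$
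For large $K$, the excess loss on this event is at least $c\Gamma\ge c\Delta_n(\xi)/2$.

In both cases, one of the priors gives probability at least $1/3$ to the event that $\xi/16\le\xi_n(\mu)\le\xi$ and the excess loss is at least $c\Delta_n(\xi)$. Some parameter in its support therefore has the properties stated in the theorem. □

**Proof of Theorem 2** *Step 1: the probit fit.* As a function of $b\in[-B,B]^n$, the probit log-likelihood $\ell$ has Hessian at most $-c\mathbf I_n$. Hence
$$0\le\ell(\hat b)-\ell(b)\le\nabla\ell(b)^\top(\hat b-b)-c\|\hat b-b\|^2.$$
The vector $\hat b-b$ lies in a fixed space of dimension at most $p$. The entries of $\nabla\ell(b)$ are independent, centered and bounded. Thus $E\|\hat b-b\|^2\le C$. Since $\hat b$ depends only on $\delta$, and $E(\delta_iY_i^2\mid\delta)\le C$, we obtain
$$E\|\hat b-b\|^2+E\|\hat\lambda-\lambda\|^2+E\|Z_{\hat\pi}-Z_\pi\|^2\le C. \tag{25}$$

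*Step 2: the preliminary fit.* Write $Z^*=\eta+\varepsilon+\varepsilon'$, where $\varepsilon_i=2\chi_iZ_{\pi,i}-\eta_i$. The $\varepsilon_i$ are independent and centered, with bounded variances. By (25), $E\|\varepsilon'\|^2\le C$.

The vector $\eta^0=\mathbf P_u\mu+\tau\hat\lambda$ belongs to $\mathcal K$. Since $\|\mathbf Q\mu\|^2\le\xi_n(\mu)\le\xi$, we have $E\|\eta^0-\eta\|^2\le C\xi$. Let $\mathbf P_\lambda$ be the projection on the span of $\lambda$ and the regressors. Then
$$\|(\mathbf I_n-\mathbf P_\lambda)(g^0-\eta^0)\|\le2C_\sigma\|\hat\lambda-\lambda\|.$$
The inequality $\|Z^*-g^0\|\le\|Z^*-\eta^0\|$ therefore gives
$$\|g^0-\eta\|^2\le\|\eta^0-\eta\|^2+2(\|\mathbf P_\lambda\varepsilon\|+\|\varepsilon'\|)\|g^0-\eta^0\|+4C_\sigma\|\varepsilon\|\,\|\hat\lambda-\lambda\| .$$
Here $E\|\mathbf P_\lambda\varepsilon\|^2\le C(k_u+1)$, and the last term has expectation at most $C\sqrt n$. Use $\|g^0-\eta^0\|\le\|g^0-\eta\|+\|\eta-\eta^0\|$ and absorb $\|g^0-\eta\|$ into the left side. Truncation does not increase the error, so (A3) and $\xi\ge\sqrt n$ give
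$$E\|g-\eta\|^2\le C\xi. \tag{26}$$

*Step 3: the selection effect.* Let $\mathcal E=\{|S|\ge n\Phi(-B)/4\}$. By Hoeffding's inequality, $P(\mathcal E^c)\le e^{-cn}$.

Condition on $\chi$, on $\delta$, and on the observed responses with $\chi_i=1$. Then $g$, $\hat b$ and $S$ are fixed. Put $v_i=\eta_i-g_i$ for $i\in S$. The triple $(\tau,s,v)$ is admissible. By (3), the residuals $Y_i-g_i$, $i\in S$, are conditionally independent and distributed as $v_i+\tau T_{b_i}+sN$.

By Lemma 1(a) and (c), $\hat A_j-A_j(\tau,s,v)$ has conditional variance at most $(Cj)^j/|S|$. Its squared conditional mean is at most $(Cj)^j\|\hat b-b\|^2/|S|$. The series $\sum_jj^{-2j}(Cj)^j$ converges. Also,
$$g-\tau\hat\lambda=(g-\eta)+\mu+\tau(\lambda-\hat\lambda).$$
Hence, by (25) and (26), the variable $x=\max\{nG(\tau,s,v),\sqrt n\}$ satisfies
$$E(x1_{\mathcal E})\le C\xi. \tag{27}$$

Both $(\tau,s,v)$ and the minimizer of $G$ have criterion value at most $x/n$. They therefore satisfy the hypotheses of Lemma 3. We obtain one bound for each term of $\Delta_n(\xi)$.

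First, Lemma 3, (12) and (27) give $nE\{(\hat\tau-\tau)^21_{\mathcal E}\}\le C\psi_n(\xi)$.

Second, $\xi_n(\mu)\le C_\mu^2n$ always holds, so (27) may also be applied with $\xi=C_\mu^2n$. This gives $P(x>n^{5/4},\mathcal E)\le Cn^{-1/4}$. Since $|\hat\tau-\tau|\le2C_\sigma$, Lemma 3 yields $nE\{(\hat\tau-\tau)^21_{\mathcal E}\}\le Cn/r(n)$.

Third, the middle term of (4) gives $|\hat\tau-\tau|\,\|\mathbf Q\hat\lambda\|\le2\sqrt x$. By (25), (27) and $\|\mathbf Q\lambda\|^2\ge n\lambda(B)^2\iota_n^2$, it follows that $n\iota_n^2E\{(\hat\tau-\tau)^21_{\mathcal E}\}\le C\xi$.

The event $\mathcal E^c$ contributes at most $Cne^{-cn}$, while $\Delta_n(\xi)\ge\sqrt n$. Thus $nE(\hat\tau-\tau)^2\le C\Delta_n(\xi)$. Finally,
$$\hat Z-\mu=(Z_\pi-\eta)+(Z_{\hat\pi}-Z_\pi)+(\tau-\hat\tau)\hat\lambda+\tau(\lambda-\hat\lambda),$$
so $E\|\zeta\|^2\le C\{k_u+1+nE(\hat\tau-\tau)^2\}$. This proves (8).

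*Step 4: the weights.* The first part of (9) follows from $\|\mathbf P_u\hat Z-\mu\|^2=\|\mathbf Q\mu\|^2+\|\zeta\|^2$.

Put $\mathbf D(\omega)=\mathbf P_u-\mathbf P(\omega)$. This matrix has norm at most one and satisfies $\mathbf D(\omega)=\mathbf D(\omega)\mathbf P_u$. The residual sum of squares in (5) equals $\|\mathbf Q\hat Z\|^2+\|\mathbf D(\omega)\hat Z\|^2$. Hence, for every $\omega$,
$$\|\mathbf P_u\mu-\hat\mu(\hat\omega)\|\le\|\zeta\|+\|\mathbf D(\hat\omega)\hat Z\|\le\|\mathbf D(\omega)\mu\|+2\|\zeta\|+Cn^{1/4}.$$
Adding the orthogonal component $\mathbf Q\mu$ and minimizing over $\omega$ proves the second part of (9). □

**Proof of Corollary 1** The upper bound follows from Theorem 2 with the estimator $\mathbf P_u\hat Z$. For $\xi\le n/r(n)$, the lower bound is Theorem 1 with $D=1$. For larger $\xi$, the parameter set only grows, while $\Delta_n(\xi)=n/r(n)=\Delta_n\{n/r(n)\}$. □

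**Proof of Corollary 2** Under the condition in (a), $\Delta_n(\xi)/\xi\to0$ uniformly in $\xi\ge a_n$. Under the condition in (b), this ratio is uniformly bounded. Indeed, it is at most $\iota_n^{-2}$, and $\psi_n(\xi)\le C\xi$ whenever $\xi\ge cn/r(n)^2$. Theorem 2 with $\xi=\xi_n(\mu)$ now gives sufficiency in both parts. Since
$$\inf_\omega\|\hat\mu(\omega)-\mu\|\ge\xi_n(\mu)^{1/2}-\|\zeta\|,$$
it also gives (10).

For necessity, take $\xi=16a_n$. If the condition in (a) fails, then $\xi\le Dn/r(n)$ along a subsequence, for some $D\ge1$. There $\Delta_n(\xi)\ge\xi/D$. By Theorem 1, every estimator has loss ratio at least $1+c$, with probability at least $1/3$, at some parameter with $\xi_n(\mu)\ge a_n$.

If the condition in (b) fails, then $\iota_n\to0$ and $\xi r(n)^2/n\to0$ along a subsequence. There $r(\xi^2/n)\le r(n)$, so
$$\frac{\Delta_n(\xi)}{\xi}\ge\min\Bigl\{\frac n{\xi r(n)},\ \iota_n^{-2},\ \Bigl(\frac n{\xi r(n)^2}\Bigr)^{1/3}\Bigr\}\to\infty .$$
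Theorem 1 then rules out a loss ratio that is uniformly $O_p(1)$. □
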